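# Strong Solutions and Optimal Feedback Controls on Time Scales

Claude

*Autonomous unpublished manuscript*

We determine the bounded time scales on which a stochastic dynamic equation with additive Brownian noise has a unique strong solution for every bounded drift that is $\alpha$-Hölder in the state, $0<\alpha<1$. They are those containing no strictly decreasing sequence of right-scattered points $t_k$ with $\sum_k\alpha^k\log^+(1/\mu(t_k))<\infty$, where $\mu$ is the graininess. The same condition governs scalar driftless equations with a bounded $\alpha$-Hölder diffusion coefficient, $1/2<\alpha<1$. For bounded Borel drifts, the condition is that the right-scattered points be well ordered. The latter condition is also necessary and sufficient for optimal controls adapted to the noise to exist in all problems with additive noise, a compact control set, and bounded continuous data that are Lipschitz in the state. When it fails, some problem with smooth data has a classical solution of its Hamilton–Jacobi–Bellman equation but no such optimal control.

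## 1. Introduction

Dynamic programming solves a stochastic control problem in two steps. The Hamilton–Jacobi–Bellman (HJB) equation supplies a feedback, and the feedback is then inserted into the state equation. The resulting closed-loop equation need not have Lipschitz coefficients, even when the data are smooth [1, 2]. In discrete time this causes no trouble, because the equation is a finite recursion. In continuous time the noise helps. Zvonkin [3] and Veretennikov [4] proved that an equation with additive Brownian noise has a unique strong solution for every bounded Borel drift. Yamada and Watanabe [5] treated scalar equations whose diffusion coefficient is Hölder continuous of order at least $1/2$. Can the loop also be closed when time is neither discrete nor continuous?

Time scales, due to Hilger [6] (see also [7]), provide the setting for this question. Their stochastic calculus was developed in [8, 9], and the existence theorems known to us rest on Lipschitz-type conditions. Zhu and Jia [10] obtained the optimality principle and the HJB equation on time scales, together with a verification theorem in which a minimizer of the Hamiltonian gives an optimal control. That conclusion presupposes that the closed-loop equation can be solved. For additive noise it can be solved in both classical cases, so one might expect the same on every time scale. We show that this is false and find exactly when it is true.

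The closest earlier example without a strong solution is Tsirelson's [11], studied further in [12, 13]. Its drift is constant between the terms of a decreasing sequence of times, where it equals the fractional part of the preceding difference quotient of the path. It is therefore discontinuous and depends on two past values. Markovian examples in continuous time use an irregular diffusion coefficient [14], a degenerate one arising in control [15], or a drift of negative Hölder regularity [16]. In our problem the drift sees only the current state, the noise is nondegenerate, and the time scale is prescribed.

Call a strictly decreasing infinite sequence of right-scattered points a *chain*, and call it an *$\alpha$-chain* if $\sum_k\alpha^k\log^+(1/\mu(t_k))<\infty$. We prove three results on an arbitrary bounded time scale. First, with additive Brownian noise in any dimension, all bounded $\alpha$-Hölder drifts, $0<\alpha<1$, give unique strong solutions if and only if there is no $\alpha$-chain. All bounded Borel drifts do so if and only if there is no chain. Second, the absence of $\alpha$-chains is also the exact condition for scalar driftless equations with bounded $\alpha$-Hölder diffusion coefficients, $1/2<\alpha<1$. Third, the absence of chains is the exact condition for optimal controls adapted to the noise to exist in all problems with additive noise, a compact control set, and bounded continuous data that are Lipschitz in the state. On the quantum time scale $\{q^{-k}\}\cup\{0\}$, strong existence fails for a time-independent drift that is Hölder continuous of every order below one.

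Our counterexamples borrow from Tsirelson the idea of passing information along a decreasing sequence of times. Our estimates across small gaps adapt the Zvonkin transformation of [17] and the Euler scheme estimates of [18, 19]. The new steps are the extraction of an $\alpha$-chain from any two distinct solutions and a construction that matches it with no loss in the exponent.

Section 2 fixes the notation and collects the tools. Section 3 states the control problem and proves the three results. Section 4 applies them to concrete time scales.

## 2. Preliminaries

Throughout, $\mathbb T\subset\mathbb R$ is compact, $\min\mathbb T=0$, and $\max\mathbb T=T>0$. For $t\in\mathbb T\setminus\{T\}$, put

$$\sigma(t)=\inf\{s\in\mathbb T:s>t\},\qquad \mu(t)=\sigma(t)-t .$$

The point $t$ is right-scattered if $\mu(t)>0$ and right-dense otherwise. We write $S$ for the set of right-scattered points and call $(t,\sigma(t))$, $t\in S$, a gap. For $s\in[0,T]$, let $\lfloor s\rfloor=\max([0,s]\cap\mathbb T)$.

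For $0<\alpha<1$, let $\mathcal C^\alpha$ be the class of bounded Borel maps $\mathbb T\times\mathbb R^n\to\mathbb R^n$ that are $\alpha$-Hölder in $x$, uniformly in $t$. Let $\mathcal C^0$ be the class of all bounded Borel maps.

**Definition 1** (see [9]). Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$, relative to a filtration satisfying the usual conditions. A solution of

$$\Delta X=f(t,X)\Delta t+b(t,X)\Delta W,\qquad X(0)=x,\tag{1}$$

is a continuous adapted process satisfying

$$X(t)=x+\int_0^t f(\lfloor s\rfloor,X(\lfloor s\rfloor))\,ds+\int_0^t b(\lfloor s\rfloor,X(\lfloor s\rfloor))\,dW(s),\qquad t\in[0,T].\tag{2}$$

It is *strong* if it is adapted to the augmented natural filtration $(\mathcal F_t)$ of $W$. *Pathwise uniqueness* means that two solutions with the same filtration, Brownian motion and initial state coincide. We call (1) *well posed* if, for every $x$, a strong solution exists and pathwise uniqueness holds.

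**Lemma 1.**

(i) (see [4]) *If $g$ is bounded and Borel, then the Itô equation $dX=g(t,X)dt+dW$ on an interval has a strong solution, and pathwise uniqueness holds.*

(ii) (see [5] and [20, Chapter 21]) *Let $f,b$ be bounded and Borel. Suppose that $b=I$, or that $f,b$ are continuous in $x$. Then (1) has a solution on some filtered probability space. If pathwise uniqueness holds, then (1) is well posed.*

Part (ii) consists of the theorems of Girsanov, Skorokhod and Yamada–Watanabe, applied to the path-dependent Itô equation (2).

**Lemma 2** (see [17, Theorem 2 and Lemmas 3 and 4]). *Let $g:[0,T]\times\mathbb R^n\to\mathbb R^n$ be bounded, Borel, and $\alpha$-Hölder in $x$ uniformly in $t$, where $0<\alpha<1$. There are $\lambda>0$ and a bounded map $\psi$, Lipschitz in $t$, with $\|D\psi\|_\infty\le1/2$ and $\|D^2\psi\|_\infty<\infty$, that satisfies*

$$\partial_t\psi+\tfrac12\operatorname{tr}D^2\psi+g\cdot D\psi-\lambda\psi=-g$$

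*componentwise, in time-integrated form. Itô's formula applies to $\psi$.*

We also need two standard facts about Gaussian measures.

**Lemma 3.**

(i) *If $G$ is a real Gaussian variable with standard deviation at least $s>0$, then for $p,\varepsilon>0$,*

$$P\big(\operatorname{dist}(G,p\mathbb Z)<\varepsilon p\big)\le 2\varepsilon\Big(1+\frac{p}{s\sqrt{2\pi}}\Big).$$

(ii) *Let $X=F(W)$ be continuous and $(\mathcal F_t)$-adapted, with $F$ a Borel map on path space. Let $\gamma_m$ be deterministic absolutely continuous paths with $\gamma_m(0)=0$ and $\int_0^T|\dot\gamma_m|^2\to0$. Then $F(W+\gamma_m)$ is adapted and agrees with $X$ on every initial interval on which $\gamma_m$ vanishes. Every almost sure pathwise identity for $(X,W)$ also holds for $(F(W+\gamma_m),W+\gamma_m)$. Finally, $F(W+\gamma_m)\to X$ uniformly in probability.*

*Proof.* The density $\varphi$ of $G$ is unimodal, so $\sum_j\varphi(z+jp)\le1/p+\max\varphi$. Integration over $|z|<\varepsilon p$ gives (i).

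By the Cameron–Martin theorem, the law of $W+\gamma_m$ is equivalent to that of $W$ and converges to it in total variation. Equivalence gives all assertions of (ii) except the last. Given $\varepsilon>0$, Lusin's theorem provides a compact set $K$ on which $F$ is uniformly continuous, with $P(W\notin K)<\varepsilon$. For large $m$, both $W$ and $W+\gamma_m$ lie in $K$ with probability at least $1-3\varepsilon$. Since $\|\gamma_m\|_\infty\to0$, the convergence follows. □

## 3. Problem Statement and Main Results

Consider the control system

$$\Delta X=a(t,X,u)\Delta t+\Delta W,\qquad X(0)=x_0,\tag{3}$$

with the cost functional

$$J(u)=E\Big[\int_0^T r(s,X(s),u(s))\Delta s+h(X(T))\Big].$$

Admissible controls take values in a set $U$ and are progressively measurable for $(\mathcal F_t)$. We make the following assumption.

**(H)** The set $U$ is a nonempty compact subset of a Euclidean space. The maps $a,r,h$ are bounded, continuous, and Lipschitz in $x$ uniformly in $(t,u)$.

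Let $V(t,x)$ be the infimum of the cost for the system started from $x$ at time $t$. The optimality principle [10, Theorem 1] states that, for $t\le t'$ in $\mathbb T$,

$$V(t,x)=\inf_u E\Big[\int_t^{t'}r(s,X(s),u(s))\Delta s+V(t',X(t'))\Big].\tag{4}$$

The function $V$ is bounded. It is Lipschitz in $x$ by Gronwall's inequality, and hence continuous in $t$ by (4). For system (3), the HJB equation of [10] takes the form

$$\begin{cases}
V(t,x)=\min\limits_{u\in U}\big\{\mu(t)r(t,x,u)+E\,V\big(\sigma(t),\,x+\mu(t)a(t,x,u)+W(\sigma(t))-W(t)\big)\big\}, & t\in S,\\[4pt]
V_t^\Delta+\tfrac12\operatorname{tr}D^2V+\min\limits_{u\in U}\{a\cdot DV+r\}=0, & t\text{ right-dense},
\end{cases}\tag{5}$$

with $V(T,\cdot)=h$. A minimizer $\phi(t,x)$ leads to the closed-loop equation

$$\Delta X=f(t,X)\Delta t+\Delta W,\qquad X(0)=x,\tag{6}$$

where $f(t,x)=a(t,x,\phi(t,x))$. We first study (6) for general $f$.

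**Definition 2.** A *chain* is an infinite sequence $t_1>t_2>\cdots$ in $S$. For $0<\alpha<1$, it is an *$\alpha$-chain* if

$$\sum_{k=1}^\infty\alpha^k\log^+\frac1{\mu(t_k)}<\infty .\tag{7}$$

Every chain is called a *$0$-chain*.

*Remark 1.* There is no chain exactly when $S$ is well ordered. In that case, every right-dense point $t<T$ satisfies $[t,t+\varepsilon]\subset\mathbb T$ for some $\varepsilon>0$, since otherwise gaps would accumulate at $t$ from the right. Along a chain, $\mu(t_k)\to0$, and the limit $t_*=\lim t_k$ is right-dense.

The following deterministic lemma is the source of condition (7). It will be applied to the distance between two solutions.

**Lemma 4.** *Let $0<\alpha<1$, $\kappa>0$ and $C\ge1$. Let $y:\mathbb T\to[0,\infty)$ be bounded, with $y(0)=0$. Suppose that*

$$y(t)\le C\big(y(s)+\eta^\kappa\big)\tag{8}$$

*whenever $s\le t$ belong to $\mathbb T$, $0<\eta\le1$, and $\mu\le\eta$ on $[s,t)\cap\mathbb T$. Suppose also that*

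$$y(\sigma(t))\le y(t)+C\mu(t)^{1/2}y(t)^\alpha,\qquad t\in S.\tag{9}$$

*If $y$ is not identically zero, then $\mathbb T$ contains an $\alpha$-chain.*

*Proof.* Dividing $y$ by a constant larger than one preserves (8) and (9), so we assume $y\le1$. Choose $t_0$ with $y(t_0)>0$. We construct $t_k$ recursively and write $y_k=y(t_k)$, $\mu_k=\mu(t_k)$.

Suppose that $y_{k-1}>0$, and put $\eta_k=(y_{k-1}/2C)^{1/\kappa}$. Some point $t<t_{k-1}$ has $\mu(t)>\eta_k$, since otherwise (8) with $s=0$ would give $y_{k-1}\le y_{k-1}/2$. There are only finitely many such points. Let $t_k$ be the largest.

Inequality (8) on $[\sigma(t_k),t_{k-1}]$ gives $y_{k-1}\le2Cy(\sigma(t_k))$. By (9),

$$y_{k-1}\le2Cy_k+2C^2\mu_k^{1/2}y_k^\alpha .\tag{10}$$

In particular $y_k>0$, so the construction continues and produces a chain.

Put $\ell_k=\log(1/y_k)\ge0$, $L_k=\log^+(1/\mu_k)$ and $c=\log(4C^2)$. Since $\mu_k>\eta_k$, we have $\kappa L_k\le\ell_{k-1}+c$. One of the two terms on the right of (10) is at least $y_{k-1}/2$. If it is the first, then $\ell_k\le\ell_{k-1}+c$, and

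$$\ell_{k-1}-\alpha\ell_k\ge(1-\alpha)\ell_{k-1}-c\ge(1-\alpha)\kappa L_k-2c .$$

If it is the second, then

$$\ell_{k-1}-\alpha\ell_k\ge\tfrac12\log(1/\mu_k)-c\ge\tfrac12L_k-\tfrac12\log^+T-c .$$

In both cases $\ell_{k-1}-\alpha\ell_k\ge c_1L_k-c_2$, with $c_1,c_2>0$ independent of $k$. Multiply by $\alpha^{k-1}$ and sum. The left side telescopes, and we obtain

$$c_1\sum_{k=1}^N\alpha^{k-1}L_k\le\ell_0-\alpha^N\ell_N+\frac{c_2}{1-\alpha}\le\ell_0+\frac{c_2}{1-\alpha}.$$

This proves (7). □

**Proposition 1.** *Let $0\le\alpha<1$. If $\mathbb T$ contains no $\alpha$-chain, then (6) is well posed for every $f\in\mathcal C^\alpha$.*

*Proof.* By Lemma 1(ii), it suffices to show that two solutions $X,Y$ with the same filtration, noise and initial state coincide.

Let $\alpha=0$, and let $\tau$ be the supremum of those $t\in\mathbb T$ for which $X=Y$ on $[0,t]$ almost surely. By continuity, $X=Y$ on $[0,\tau]$. If $\tau\in S$, then (2) extends the equality to $\sigma(\tau)$. If $\tau<T$ is right-dense, then Remark 1 and Lemma 1(i), applied conditionally on the past at time $\tau$, extend it beyond $\tau$. Hence $\tau=T$.

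Now let $\alpha>0$, and put $y(t)=(E|X(t)-Y(t)|^2)^{1/2}$. This function is bounded because $f$ is bounded. Below, $C$ denotes constants depending only on $f,n,\alpha,T$. For $t\in S$, the noise cancels across the gap, and Jensen's inequality gives

$$y(\sigma(t))\le y(t)+C\mu(t)y(t)^\alpha .$$

This implies (9).

To prove (8), suppose that $\mu\le\eta\le1$ on $[s,t)\cap\mathbb T$. Put $g(v,x)=f(\lfloor v\rfloor,x)$. Then

$$dX=\big(g(v,X(v))+e_X(v)\big)dv+dW,\qquad e_X(v)=g(v,X(\lfloor v\rfloor))-g(v,X(v)).$$

For $v\in[s,t]$ we have $v-\lfloor v\rfloor\le\eta$, and hence $E|e_X(v)|^2\le C\eta^\alpha$. Take $\psi$ from Lemma 2 and put $\Psi(v,x)=x+\psi(v,x)$. Itô's formula gives

$$d\Psi(v,X)=\big(\lambda\psi(v,X)+D\Psi(v,X)e_X\big)dv+D\Psi(v,X)\,dW .$$

The same holds for $Y$. The maps $\psi$ and $D\Psi$ are bounded and Lipschitz in $x$, and

$$\tfrac12|x-x'|\le|\Psi(v,x)-\Psi(v,x')|\le\tfrac32|x-x'| .$$

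Subtracting the two equations and using the Itô isometry, we find

$$y(v)^2\le C\Big(y(s)^2+\eta^\alpha+\int_s^vy(v')^2\,dv'\Big),\qquad s\le v\le t .$$

Gronwall's inequality gives (8) with $\kappa=\alpha/2$. By Lemma 4, $y=0$ on $\mathbb T$. Continuity and (2) then give $X=Y$ on $[0,T]$. □

For the converse, we attach a length $p_k$ and an amplitude $A_k$ to each point of a chain. From now on, $\varepsilon_k=2^{-k}$.

**Lemma 5.** *Let $0\le\alpha<1$, let $(t_k)$ be an $\alpha$-chain, and put $\mu_k=\mu(t_k)$. There are positive numbers $p_k$ and $A_k$ with $\sum_kA_k<\infty$ such that*

$$p_{k-1}=2\mu_kA_k,\qquad \frac{p_k}{p_{k-1}}+\frac1{A_k}\sum_{j>k}A_j+\frac{p_k}{A_k}\sum_{1\le j<k}\frac{A_j}{\varepsilon_jp_j}=o(\varepsilon_k).\tag{11}$$

*If $\alpha>0$, they can be chosen so that $A_k=(\varepsilon_kp_k)^\alpha$.*

*Proof.* Let $\alpha>0$. For any positive numbers $\theta_k$ with $\sum_k\alpha^k|\log\theta_k|<\infty$, the formula

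$$\log\frac1{p_k}=\alpha^{-k}\Big(1+\sum_{j>k}\alpha^{j-1}\log\frac1{\theta_j}\Big)\tag{12}$$

defines a sequence with $p_{k-1}=\theta_kp_k^\alpha$ and $\alpha^k\log(1/p_k)\to1$. By (7), we may take $\theta_k=2\mu_k\varepsilon_k^\alpha$. Put $w_k=\varepsilon_kp_k$ and $A_k=w_k^\alpha$. Then $p_{k-1}=2\mu_kA_k$, and

$$w_k/w_{k-1}=\exp\big(-(1-\alpha+o(1))\alpha^{-k}\big).$$

The three terms in (11) are bounded by constant multiples of $w_k/w_{k-1}$, $(w_{k+1}/w_k)^\alpha$ and $\varepsilon_k^{-1}(w_k/w_{k-1})^{1-\alpha}$, respectively. Each is $o(\varepsilon_k)$.

Let $\alpha=0$, and take $A_1=1$. The numbers $A_1,\dots,A_k$ determine $p_0,\dots,p_{k-1}$. Choose $A_{k+1}\le\varepsilon_k^2A_k$ so small that, with $p_k=2\mu_{k+1}A_{k+1}$, the first and third terms in (11) are at most $\varepsilon_k^2$. The second term is then at most $2\varepsilon_k^2$. □

**Proposition 2.** *Let $0\le\alpha<1$, and let $(t_k)$ be an $\alpha$-chain with limit $t_*$.*

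(i) *There is a continuous $f:\mathbb R\times\mathbb R^n\to\mathbb R^n$, with $|f|\le1$ and with restriction in $\mathcal C^\alpha$, such that (6) has no strong solution for any initial state. The map $f$ vanishes for $t\le t_*$. For each $\varepsilon>0$, it is smooth with bounded derivatives on $\{|t-t_*|\ge\varepsilon\}$.*

(ii) *If $\mathbb T=\{0,T\}\cup\{t_k:k\ge1\}$ and $t_*=0$, then some continuous time-independent $f\in\mathcal C^\alpha$ also admits no strong solution for any initial state.*

*Proof.* Take $p_k,A_k$ from Lemma 5. Note that $p_k^2/\mu_{k+1}=4\mu_{k+1}A_{k+1}^2\to0$. Fix $k_0\ge5$ such that, for $k\ge k_0$,

$$A_k\le1,\qquad p_k^2\le\mu_{k+1},\qquad 4p_{k+1}\le\varepsilon_kp_k .$$

*Step 1: the drift.* Choose smooth functions $g_k:\mathbb R\to[-1,1]$ such that $g_k(z+1)=-g_k(z)$, $g_k=1$ on $[\varepsilon_k,1-\varepsilon_k]$, and $|g_k'|\le2/\varepsilon_k$. Put $f_k(z)=A_kg_k(z/p_k)$. Then

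$$|f_k(z)-f_k(z')|\le2A_k\min\Big\{1,\frac{|z-z'|}{\varepsilon_kp_k}\Big\}.\tag{13}$$

For $\alpha>0$, the right side is at most $2|z-z'|^\alpha$.

Choose $\nu_k>0$ with $3\nu_k\le\min\{\mu_k,\mu_{k+1}\}$ and $\nu_kA_k\le\varepsilon_k^2p_k$. Let $\chi_k:\mathbb R\to[0,1]$ be smooth and supported in $(t_k-\nu_k,t_k+\nu_k)$, with $\chi_k(t_k)=1$. These supports are disjoint. With $\mathbf e_1$ the first coordinate vector, define

$$f(t,x)=\sum_{k\ge k_0}\chi_k(t)f_k(x_1)\,\mathbf e_1 .$$

This map has the stated regularity. Its continuity at $t_*$ follows from $A_k\to0$.

*Step 2: a small change of the noise.* Suppose that $X=F(W)$ is a strong solution. Write $X_k,W_k$ for the first coordinates of $X(t_k),W(t_k)$. The drift is $f_{k+1}(X_{k+1})\mathbf e_1$ on the gap at $t_{k+1}$, and on $[\sigma(t_{k+1}),t_k)$ it vanishes outside $(t_k-\nu_k,t_k)$. Hence, for $k\ge k_0$,

$$X_k=X_{k+1}+\mu_{k+1}f_{k+1}(X_{k+1})+W_k-W_{k+1}+e_k,\qquad|e_k|\le\varepsilon_k^2p_k .\tag{14}$$

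For $m>k_0$, let $\gamma_m$ vanish up to time $t_{m+1}$, increase linearly to $p_m\mathbf e_1$ across the gap at $t_{m+1}$, and remain constant afterwards. Then $\int|\dot\gamma_m|^2=p_m^2/\mu_{m+1}\to0$.

Put $Y=F(W+\gamma_m)$ and $\delta_k=Y_k-X_k$. By Lemma 3(ii), $Y=X$ up to time $t_{m+1}$, and $Y$ satisfies (14) with its own errors and with $p_m$ added when $k=m$. The same lemma shows that

$$\delta_{k_0}\to0\quad\text{in probability as }m\to\infty .\tag{15}$$

*Step 3: the change is amplified.* Define the events

$$E_k=\big\{\big||\delta_k|-p_k\big|\le\varepsilon_kp_k\big\},\qquad B_k=\big\{\operatorname{dist}(X_k,p_k\mathbb Z)<2\varepsilon_kp_k\big\}.$$

The event $E_m$ holds almost surely, because $|\delta_m-p_m|\le2\varepsilon_m^2p_m$.

Let $k_0<k\le m$. On $E_k\setminus B_k$, the points $X_k$ and $Y_k$ lie on adjacent flat parts of $f_k$. Thus

$$\mu_k|f_k(Y_k)-f_k(X_k)|=2\mu_kA_k=p_{k-1}.$$

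Subtracting the two versions of (14), we obtain on this event

$$\big||\delta_{k-1}|-p_{k-1}\big|\le2p_k+2\varepsilon_{k-1}^2p_{k-1}\le\varepsilon_{k-1}p_{k-1}.\tag{16}$$

Therefore $E_k\setminus B_k\subset E_{k-1}$.

Conditionally on $\mathcal F_{t_{k+1}}$, the variable $X_k-e_k$ is Gaussian with variance $t_k-t_{k+1}\ge p_k^2$. On $B_k$, its distance to $p_k\mathbb Z$ is less than $3\varepsilon_kp_k$. Lemma 3(i) gives $P(B_k)\le9\varepsilon_k$. Consequently, for every $m$,

$$P\big(|\delta_{k_0}|\ge p_{k_0}/2\big)\ge P(E_{k_0})\ge1-9\sum_{k>k_0}\varepsilon_k\ge\tfrac12 .$$

This contradicts (15) and proves (i).

*Step 4: the time-independent case.* Take $f(x)=\sum_{j\ge k_0}f_j(x_1)\mathbf e_1$. It is bounded and continuous. For $\alpha>0$, the numbers $w_j=\varepsilon_jp_j$ satisfy $w_{j+1}\le w_j/2$ for $j\ge k_0$. Hence (13) gives

$$|f(x)-f(x')|\le2\sum_{j\ge k_0}w_j^\alpha\min\{1,|x-x'|/w_j\}\le C|x-x'|^\alpha .$$

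Now $t_k=\sigma(t_{k+1})$, so (14) holds with $\sum_{j\ge k_0}f_j$ in place of $f_{k+1}$ and with $e_k=0$. The bound for $P(B_k)$ is unchanged. On $E_k$, the terms with $j\ne k$ contribute to $\delta_{k-1}$ at most

$$\mu_k\Big(2\sum_{j>k}A_j+4p_k\sum_{j<k}\frac{A_j}{\varepsilon_jp_j}\Big)=o(\varepsilon_k)\,p_{k-1},$$

by (11) and (13). This bound does not depend on $k_0$. For $k_0$ large enough, it can replace the term $2\varepsilon_{k-1}^2p_{k-1}$ in (16), and the same contradiction follows. □

We can now state the form that the Zvonkin–Veretennikov theorem takes on time scales.

**Theorem 1.** *Let $n\ge1$ and $0\le\alpha<1$. The following statements are equivalent.*

(a) *The time scale $\mathbb T$ contains no $\alpha$-chain.*

(b) *Equation (6) is well posed for every $f\in\mathcal C^\alpha$.*

(c) *For every continuous $f\in\mathcal C^\alpha$, equation (6) has a strong solution for at least one initial state.*

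*In particular, (6) is well posed for every bounded Borel drift if and only if the right-scattered points of $\mathbb T$ are well ordered.*

*Proof.* Proposition 1 shows that (a) implies (b), and (b) clearly implies (c). Proposition 2(i) shows that (c) implies (a). □

*Remark 2.* By Lemma 1(ii), the equations of Proposition 2 do have solutions on other filtered spaces, and pathwise uniqueness fails for them. Also, (7) is unaffected if each $\mu(t_k)$ is replaced by a fixed positive power of itself. This is why the same condition appears in the next theorem, where a gap acts through $\sqrt\mu$ instead of $\mu$.

**Theorem 2.** *Let $n=1$ and $1/2<\alpha<1$. The equation*

$$\Delta X=b(t,X)\Delta W,\qquad X(0)=x,\tag{17}$$

*is well posed for every $b\in\mathcal C^\alpha$ if and only if $\mathbb T$ contains no $\alpha$-chain. If there is an $\alpha$-chain, then some $b\in\mathcal C^\alpha$ with $1\le b\le3$ admits no strong solution for any initial state.*

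*Proof.* Suppose that there is no $\alpha$-chain. Let $Z$ be the difference of two solutions with the same filtration, noise and initial state, and put $y(t)=E|Z(t)|$. This function is bounded. Independence of the increment across a gap and Jensen's inequality give (9).

Let $\mu\le\eta\le1$ on $[s,t)\cap\mathbb T$, and put $\varphi(z)=(z^2+\eta)^{1/2}$. Then

$$0\le\varphi''\le\eta^{-1/2},\qquad|z|^{2\alpha}\varphi''(z)\le\eta^{\alpha-1/2}.$$

For $v\in[s,t]$, we also have

$$|Z(\lfloor v\rfloor)|^{2\alpha}\le2|Z(v)|^{2\alpha}+2|Z(v)-Z(\lfloor v\rfloor)|^{2\alpha},\qquad E|Z(v)-Z(\lfloor v\rfloor)|^{2\alpha}\le C\eta^\alpha .$$

Itô's formula therefore yields

$$y(t)\le E\varphi(Z(s))+C\int_s^tE\big[\varphi''(Z(v))|Z(\lfloor v\rfloor)|^{2\alpha}\big]dv\le y(s)+\eta^{1/2}+C\eta^{\alpha-1/2}.$$

This gives (8) with $\kappa=\alpha-1/2$. By Lemma 4, $Z=0$, and Lemma 1(ii) gives well-posedness.

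Conversely, let $(t_k)$ be an $\alpha$-chain. Apply (12) with $\theta_k=\varepsilon_k^2\sqrt{\mu_k}$, so that

$$p_{k-1}=\varepsilon_k^2\sqrt{\mu_k}\,p_k^\alpha,\qquad p_k\to0 .$$

Fix $k_0\ge5$ with $p_k\le1$ for $k\ge k_0$. Define $b(t_k,x)=2+p_k^\alpha\cos(x/p_k)$ for $k\ge k_0$, and $b=2$ at all other times. Then $b\in\mathcal C^\alpha$ and $1\le b\le3$. A strong solution $X=F(W)$ would satisfy, for $k\ge k_0$,

$$X_k=X_{k+1}+b(t_{k+1},X_{k+1})\big(W(\sigma(t_{k+1}))-W_{k+1}\big)+2\big(W_k-W(\sigma(t_{k+1}))\big).\tag{18}$$

Define $\gamma_m$ and $Y=F(W+\gamma_m)$ as in Step 2 above, using the present $p_m$. Again $p_m^2/\mu_{m+1}\to0$, and $Y$ satisfies (18) with $W+\gamma_m$ in place of $W$. Put

$$D_k=\Big|\cos\frac{X_k}{p_k}-\cos\frac{Y_k}{p_k}\Big|=2\Big|\sin\frac{X_k+Y_k}{2p_k}\Big|\,\Big|\sin\frac{Y_k-X_k}{2p_k}\Big| .$$

If $G$ is Gaussian with standard deviation at least $p$, then Lemma 3(i), applied to the lattice $2\pi p\mathbb Z$, gives

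$$P\big(|\sin(G/2p)|<\varepsilon\big)\le4\varepsilon .\tag{19}$$

Let $k_0\le k\le m$, and condition on $\mathcal F_{t_{k+1}}$. By (18), $X_k+Y_k$ is Gaussian with standard deviation at least $2\sqrt{\mu_{k+1}}\ge p_k$. For $k<m$, the difference $Y_k-X_k$ is Gaussian with standard deviation $p_{k+1}^\alpha D_{k+1}\sqrt{\mu_{k+1}}$. This is at least $p_k$ when $D_{k+1}\ge\varepsilon_{k+1}^2$. For $k=m$, we have $(Y_m-X_m)/2p_m\in[1/2,3/2]$, so its sine exceeds $\varepsilon_m$. Thus (19) gives

$$P(D_m<\varepsilon_m^2)\le4\varepsilon_m,\qquad P\big(D_k<\varepsilon_k^2,\ D_{k+1}\ge\varepsilon_{k+1}^2\big)\le8\varepsilon_k\quad(k_0\le k<m).$$

Summing, we obtain $P(D_{k_0}\ge\varepsilon_{k_0}^2)\ge1-16\cdot2^{-k_0}\ge1/2$ for every $m$. But $D_{k_0}\to0$ in probability by Lemma 3(ii), a contradiction. □

We now return to the control problem.

**Theorem 3** (existence of optimal controls).

(i) *Suppose that the right-scattered points of $\mathbb T$ are well ordered. Then every problem satisfying (H) has a Borel feedback $\phi$ such that, for every $x_0$, the closed-loop equation has a unique strong solution and $u(t)=\phi(t,X(t))$ is optimal.*

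(ii) *Suppose that $\mathbb T$ contains an $\alpha$-chain, $0\le\alpha<1$, with limit $t_*$. Let $U$ be the closed unit ball of $\mathbb R^n$, $a(t,x,u)=u$ and $h=0$. There is a running cost $r\ge0$, smooth with bounded derivatives and convex in $u$, with the following properties. The value function is $V\equiv0$ and solves (5) classically. The minimum in (5) is attained by a continuous feedback in $\mathcal C^\alpha$, which is the only minimizer for $t\ne t_*$. No admissible control is optimal, for any $x_0$.*

*Hence all problems satisfying (H) have optimal controls if and only if the right-scattered points are well ordered.*

*Proof.* (i) By Remark 1, $\mathbb T\setminus\{T\}$ is the disjoint union of $S$ and the sets $[c,d)$, where $[c,d]$ runs over the nondegenerate connected components of $\mathbb T$. There are countably many pieces, and we define $\phi$ on each.

For $t\in S$, the first line of (5) holds by (4). The expression being minimized is continuous in $(x,u)$, so it has a Borel minimizer $\phi(t,\cdot)$.

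On a component $[c,d]$, formula (4) identifies $V$ with the value function of a continuous-time problem with the bounded Lipschitz terminal cost $V(d,\cdot)$. We recall the classical solution of that problem [1, 2]. Put $\mathcal H(t,x,p)=\min_u\{a\cdot p+r\}$, and let $P_t$ be the Brownian semigroup. Since $\mathcal H$ is Lipschitz in $p$, a contraction argument gives a bounded continuous solution, with bounded gradient, of

$$v(t,\cdot)=P_{d-t}V(d,\cdot)+\int_t^dP_{s-t}\mathcal H(s,\cdot,Dv(s,\cdot))\,ds .$$

Interior estimates for the heat equation give $v\in W^{1,2}_{p,\mathrm{loc}}$ for every finite $p$. Let $\phi$ be a Borel minimizer of $a\cdot Dv+r$. By the Itô–Krylov formula [2], $v(t,X(t))+\int_c^tr\,ds$ is a submartingale for every admissible control and a martingale when $u=\phi(t,X)$. This feedback is admissible on the interval by Lemma 1(i). Thus $v=V$ on $[c,d]$.

The drift $a(t,x,\phi(t,x))$ is bounded and Borel, with $\phi(T,\cdot)$ chosen constant. By Theorem 1, the closed-loop equation on all of $\mathbb T$ has a unique strong solution $X$. Put $u=\phi(t,X)$ and

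$$M(t)=E\Big[V(t,X(t))+\int_0^tr(s,X(s),u(s))\Delta s\Big],\qquad t\in\mathbb T .$$

The function $M$ is continuous. It is constant on each component $[c,d]$, and $M(\sigma(t))=M(t)$ for $t\in S$. There is a largest $\tau\in\mathbb T$ such that $M$ is constant on $[0,\tau]\cap\mathbb T$, and Remark 1 forces $\tau=T$. Hence $J(u)=M(T)=M(0)=V(0,x_0)$.

(ii) Take $f$ from Proposition 2(i). Choose smooth functions $\zeta_j\ge0$, compactly supported in $\mathbb R\setminus\{t_*\}$, whose positivity sets cover $\mathbb R\setminus\{t_*\}$. Each function $\zeta_j(t)|u-f(t,x)|^2$ has bounded derivatives of all orders on $\mathbb R\times\mathbb R^n\times U$. Choose $\lambda_j>0$ so that $\lambda_j$ times its $C^j$ norm is at most $2^{-j}$, and define

$$r(t,x,u)=\sum_j\lambda_j\zeta_j(t)\,|u-f(t,x)|^2 .$$

Then $r$ is smooth with bounded derivatives, convex in $u$, and $\min_ur=0$. The minimum is attained at $u=f(t,x)$, and only there when $t\ne t_*$. In particular, the zero function solves (5).

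If the initial time exceeds $t_*$, the feedback $f$ is uniformly Lipschitz in $x$ from that time on, so it is admissible and has cost zero. Otherwise, use $u=0$ before $t_m$ and the feedback $f$ afterwards. Since $f=0$ up to time $t_*$, the cost is at most $\|r\|_\infty(t_m-t_*)$, which tends to zero. Thus $V\equiv0$.

The point $t_*$ is right-dense, so $\lfloor s\rfloor=t_*$ only when $s=t_*$. An admissible control with $J(u)=0$ must therefore satisfy

$$u(\lfloor s\rfloor)=f(\lfloor s\rfloor,X(\lfloor s\rfloor))\qquad ds\times dP\text{-almost everywhere}.$$

Its state process would be a strong solution of (6), contrary to Proposition 2. □

*Remark 3.* For system (3), Theorem 1 identifies when the verification theorem of [10] automatically produces an admissible control. This happens for all closed-loop drifts in $\mathcal C^\alpha$ exactly when there is no $\alpha$-chain. Theorem 3(ii) shows that smoothness of the data and of the value function cannot replace this condition.

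*Remark 4.* Theorem 2 makes no claim at $\alpha=1/2$, where the argument for (8) gives $\kappa=0$. Time-independent counterexamples are obtained only under the hypothesis of Proposition 2(ii).

## 4. Example

Consider the quantum time scale $\mathbb T=\{q^{-k}:k\ge0\}\cup\{0\}$, where $q>1$. The points $t_k=q^{-k}$, $k\ge1$, have $\mu_k=(q-1)q^{-k}$, so they form an $\alpha$-chain for every $\alpha<1$. One drift works for all exponents at once. Take

$$p_k=e^{-k^3},\qquad A_k=\frac{q^ke^{-(k-1)^3}}{2(q-1)} .$$

Then $p_{k-1}=2\mu_kA_k$. The first two terms in (11) are $O(e^{-3k^2+3k})$, and the third is at most $2^ke^{-6(k-1)}$, so (11) holds. The proof of Proposition 2(ii) therefore applies to

$$f(x)=\sum_{k\ge k_0}A_k\,g_k(e^{k^3}x),\qquad x\in\mathbb R .$$

Moreover, $\sum_kA_k(\varepsilon_kp_k)^{-\alpha}<\infty$ for every $\alpha<1$. By (13), $f$ is bounded and Hölder continuous of every order below one. Nevertheless,

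$$\Delta X=f(X)\Delta t+\Delta W$$

has no strong solution from any initial state at time $0$.

The reflected time scale $\{1-q^{-k}:k\ge0\}\cup\{1\}$ has the same gap lengths, but its right-scattered points are well ordered. There every bounded Borel drift is well posed, and every problem satisfying (H) has an optimal control. Thus the order of the gaps matters, as well as their lengths.

Every critical exponent in $(0,1)$ occurs. Let $\mathbb T=\{\exp(-\beta^k):k\ge0\}\cup\{0\}$, where $\beta>1$. Then $\log(1/\mu(t_k))=\beta^{k-1}+O(1)$, and every chain is a subsequence of $(t_k)$. Hence (6) is well posed for all $f\in\mathcal C^\alpha$ exactly when $\alpha\ge1/\beta$. If instead $t_k=\exp(-\beta^k/k^2)$ for large $k$, the condition becomes $\alpha>1/\beta$.

Finally, Cantor sets show both kinds of behavior. The middle-thirds set contains the points $3^{-k}$, with $\mu(3^{-k})=3^{-k}$, so it has an $\alpha$-chain for every $\alpha<1$. Now take a Cantor set in $[0,1]$, containing both endpoints, whose gaps can be listed so that the $j$th has length at most $e^{-j!}$. Among the first $k$ points of any chain, one has graininess at most $e^{-k!}$. The sum in (7) is therefore at least $\alpha^kk!$ for every $k$, and it diverges for each $\alpha>0$. On this time scale every bounded Hölder drift is well posed. Chains do exist, however, so some bounded continuous drift has no strong solution and some smooth control problem has no optimal control.
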